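# Closed-Loop Training Is Universal: Chaos at Every Human Data Ratio and the Hardness of Preventing Model Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models are increasingly trained on text written by their predecessors, and the usual protection against the resulting model collapse is a steady supply of human data. For a model that draws a single categorical outcome, the training loop is known to settle near an equilibrium once the human-to-synthetic ratio passes an explicit threshold. Finding the exact minimum ratio has been posed as an open question.

We show that this picture fails as soon as the model conditions on one previous token. Fix any sampling temperature below one and any ratio, however large. For a suitable human distribution, maximum-likelihood retraining of a bigram model on accumulated data simulates any prescribed nonlinear state-space system, for all time and up to an arbitrarily small disturbance. The model is well specified, and the simulation survives sampling noise. In particular, a model can collapse and recover forever, and can do so chaotically. We also prove that the safe ratios need not form an interval, and that the minimum safe ratio for a vocabulary of $n$ tokens is PSPACE-hard to approximate within a factor $2^{n^c}$.

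## I. Introduction

Generated text now enters the corpora on which later models are trained. This feedback can make a model lose the diversity of its original data, a failure known as model collapse [1], [2]. The main positive results say that human data stabilizes the loop, either when its share is large enough [3] or when it is retained as the corpus grows [4].

Marchi, Soatto, Chaudhari and Tabuada [5] identified the sampling temperature as a cause of collapse and described the loop by a differential equation. Gharesifard and Tabuada [6] added a stream of human data. Marchi, Silvestre, Gharesifard and Tabuada [7] then gave a human-to-synthetic ratio that suffices for convergence to a small Fisher-Rao ball, and asked for the exact minimum ratio that keeps training stable. In these works, temperature acts once, on the whole outcome. A language model applies it to each token, conditionally on a context. Recursive training of next-token models has been studied through its statistical error [8] and its fixed points [9]. This leaves a basic question: what can the loop do when tokens depend on one another, and can the ratio that makes it safe be determined?

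We answer this question for the simplest model with context, the bigram model. At every temperature below one and every ratio, the loop can follow arbitrary dynamics (Theorem 1). No fixed ratio therefore admits a general convergence theorem, in the Fisher-Rao metric or in any other. Moreover, unless $\mathrm P=\mathrm{PSPACE}$, no efficiently computable formula gives even the order of magnitude of the minimum ratio (Theorem 2). We know of no earlier universality or hardness theorem for self-consuming training.

The closest results in spirit concern other systems. Smale [10] proved that models of competing species can have arbitrary dynamics. Andrade, Frongillo and Piliouras [11] proved a finite-horizon analogue for learning in matrix games, using the Lotka-Volterra embedding of [12]. There the interactions are freely chosen, whereas here the only free object is the human distribution. Chaos has also been found in performative prediction with highly influential learners [13], and in generation by a model with fixed weights [14]. Our proof borrows the passage through Lotka-Volterra equations from [11], [12], weak coupling near a bifurcation from [15], universal approximation from [16], and a two-phase clock from [17].

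## II. Notation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm, $\Delta^m$ for the probability simplex in $\mathbb R^m$, and $\mathbf e_1$ for its first vertex. As in [7], the Fisher-Rao distance is $d_{\rm FR}(p,q)=\arccos\sum_i\sqrt{p_iq_i}$. Comparing an arc with its chord gives:

$$d_{\rm FR}(p,q)\le\tfrac\pi2\|\sqrt p-\sqrt q\|_2\le \tfrac\pi2\sqrt{\|p-q\|_1}.\tag{1}$$

The temperature is $T$, and $a=1/T$. Constants written $C$ or hidden in $O(\cdot)$ may depend on $T$ and on quantities declared fixed. Solutions of differential equations are absolutely continuous, and statements about derivatives hold almost everywhere.

### B. Generative Models

Consider $n$ tokens, including a start token $\mathsf{bos}$ and an end token $\mathsf{eos}$, and a set $E$ of admissible ordered pairs of tokens, called bigrams. No bigram begins with $\mathsf{eos}$. A *document* is a path from $\mathsf{bos}$ to $\mathsf{eos}$, in which $\mathsf{bos}$ may recur. We assume that every token occurs in some document. The token preceding $\mathsf{eos}$ is the *answer* of the document, and there are $m\ge2$ possible answers.

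Let $\theta\in\mathbb R^E_{>0}$ list the bigram counts per document in a dataset. The maximum-likelihood bigram model has transition probabilities $\theta_{ij}/\sum_k\theta_{ik}$. At temperature $T$, it generates documents with transition probabilities:

$$Q_{ij}(\theta)=\frac{\theta_{ij}^{a}}{\sum_k\theta_{ik}^{a}}.$$

We denote by $\mathcal T(\theta)\in\mathbb R^E$ the expected bigram counts of a generated document, and by $y(\theta)\in\Delta^m$ the distribution of its answer. Both maps are smooth and unchanged by rescaling $\theta$.

A positive vector is *balanced* if its outflow minus its inflow is $1$ at $\mathsf{bos}$, $-1$ at $\mathsf{eos}$, and $0$ at every other token. The balanced vectors are exactly the expected counts of Markov chains with support $E$. A *language* consists of the tokens, the set $E$, and a balanced vector $\theta_0$. Human documents are drawn from the corresponding chain, so the model is well specified. Their answer distribution is denoted by $y_0$.

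### C. Iterative Training

We use the accumulation scheme of [7]. The initial dataset has $\ell_0$ human documents. Each step adds $\alpha$ documents from the current model and $\beta=\mu\alpha$ fresh human documents, and then refits the model. Let $\Theta(k)$ be the counts per document after $k$ steps, and let $\ell_k=\ell_0+k(\alpha+\beta)$. On the time scale $t_k=\sum_{j=1}^k\alpha/\ell_j$, the associated differential equation is:

$$\dot\theta=\mathcal T(\theta)-\theta+\mu(\theta_0-\theta)+\varepsilon(t),\tag{2}$$

where $\varepsilon$ represents training error. If all documents have the form $(\mathsf{bos},i,\mathsf{eos})$, the counts $\theta_{\mathsf{bos},i}$ obey the equation studied in [7]. We call this the *memoryless* case.

An *$\eta$-solution from $\vartheta$* is a solution of (2) with $\|\theta(0)-\vartheta\|\le\eta$ and $\|\varepsilon(t)\|\le\eta$ for all $t$. A solution is *unperturbed* if $\varepsilon=0$.

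## III. Main Result

We first specify the systems to be simulated. They have the form $\dot z=v(z)$, $y=g(z)$.

**Assumption 1.** The maps $v:[0,1]^d\to\mathbb R^d$ and $g:[0,1]^d\to\Delta^m$ are continuous. The field $v$ is *inward*: $v_i>0$ where $z_i=0$, and $v_i<0$ where $z_i=1$. A nominal initial state $z^\circ$ is given in $Z=[0.1,0.9]^d$.

**Theorem 1 (universality).** *Let $0<T<1$, $\mu>0$ and $\delta>0$, and suppose that Assumption 1 holds. Then there exist:*

- *a language with $m$ answers and uniform $y_0$;*
- *constants $t_0,c,\eta>0$ and a continuous map $\Pi:\mathbb R^E_{>0}\to\mathbb R^d$;*
- *balanced vectors $\vartheta(\zeta)$, continuous in $\zeta\in Z$, with $\vartheta(z^\circ)=\theta_0$ and $|\vartheta(\zeta)-\theta_0|\le\delta\theta_0$ entrywise;*

*such that the following holds. All $\eta$-solutions from the vectors $\vartheta(\zeta)$ exist for all time and remain in one compact subset of $\mathbb R^E_{>0}$. For each of them, $z(t)=\Pi(\theta(t_0+ct))$ stays in $[0,1]^d$ and satisfies, for all $t\ge0$:*

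$$\|z(0)-\zeta\|\le\delta,\qquad \|\dot z-v(z)\|\le\delta,\tag{3}$$

$$d_{\rm FR}\big(y(\theta(t_0+ct)),\,g(z(t))\big)\le\delta.\tag{4}$$

The choice $\zeta=z^\circ$ corresponds to a first model trained on human data alone. Since $g$ is arbitrary, the motion in (4) can span the whole simplex, however large $\mu$ is. The ratio counts documents. In our languages, human documents are on average longer than synthetic ones, so counting tokens would only increase the human share.

The simulation is also carried out by the actual random process.

**Corollary 1.** *In Theorem 1, suppose that $\mu=\beta/\alpha$. For every sufficiently small $\eta>0$ there is a constant $C$ with the following property. With probability at least $1-C/\ell_0$, some $\eta$-solution from $\theta_0$ satisfies $\|\Theta(k)-\theta(t_k)\|\le\eta$ at every training step $k$.*

**Definition 1.** Fix $\delta\in(0,1/4)$. A state $\theta$ is *healthy* if $d_{\rm FR}(y(\theta),y_0)\le\delta$, and *collapsed* if $d_{\rm FR}(y(\theta),\mathbf e_1)\le\delta$. A ratio $\mu$ is *safe* if the unperturbed solution from $\theta_0$ exists and is healthy at all large times. The *minimum safe ratio* is:

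$$\mu^*=\inf\{\mu'\ge1:\text{ every }\mu\ge\mu'\text{ is safe}\}.$$

For uniform $y_0$ we have $d_{\rm FR}(y_0,\mathbf e_1)\ge\pi/4$, so no state is both healthy and collapsed.

**Corollary 2.** *Let $0<T<1$, $m\ge2$ and $\delta\in(0,1/4)$. Each of the following occurs in some language with uniform $y_0$.*

1. *Given any $\mu>0$: for some $\eta>0$, every $\eta$-solution from $\theta_0$ alternates infinitely often between healthy and collapsed states.*
2. *Given any $\mu>0$: there are $r_0,c>0$ such that every infinite sequence of the labels "healthy" and "collapsed" is realized by an unperturbed solution. That solution starts at a balanced vector within $\delta\theta_0$ of $\theta_0$ and has the $j$-th label throughout $[r_j,r_j+c/2]$, where $|r_{j+1}-r_j-c|\le\delta c$.*
3. *Given any $0<\mu_1<\mu_2$: the unperturbed solution from $\theta_0$ is bounded and fails to converge, for every $\mu\in[\mu_1,\mu_2]$.*

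Our second theorem concerns the minimum ratio itself.

**Theorem 2 (hardness).** *Fix a rational $T\in(0,1)$, $m\ge2$ and $\delta\in(0,1/4)$. There is $c>0$ such that the following promise problem is PSPACE-hard. Given a language with $n$ tokens, rational counts and uniform $y_0$, and an integer $\mu_0>2^{n^c}$, distinguish between:*

- *(a) every $\mu\ge1$ is safe;*
- *(b) every $\mu\ge1$ with $|\mu/\mu_0-1|\ge\delta$ is safe, but at $\mu=\mu_0$ the unperturbed solution from $\theta_0$ is collapsed at all large times.*

*In particular, approximating $\mu^*$ within a factor $2^{n^c}$ is PSPACE-hard.*

In case (b), equal amounts of human and synthetic data are safe, while exponentially more human data causes permanent collapse.

The next observation shows that both memory and a temperature different from one are needed. Its first part is the gradient structure familiar from nonlinear urns [18].

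**Proposition 1.** *Let $\mu>0$ and $\varepsilon=0$.*

1. *In the memoryless case, for any $T>0$, every solution in the interior of the simplex approaches the set of equilibria.*
2. *If $T=1$, then for any language every solution converges to $\theta_0$.*

*Proof.* For (1), let $V(\theta)=T\log\sum_i\theta_i^a+\mu\sum_i\theta_{0,i}\log\theta_i$. The equation reads $\dot\theta_i=\theta_i(\partial_iV-\langle\theta,\nabla V\rangle)$, which is the Fisher-Rao gradient flow of $V$. Since $\dot\theta_i\ge\mu\theta_{0,i}-(1+\mu)\theta_i$, solutions stay away from the boundary, and LaSalle's principle applies.

For (2), let $H$ be the human transition matrix. Row $i$ of $\mathcal T(\theta)$ is proportional to row $i$ of $\theta$, so:

$$\dot Q_{ij}=\mu\,\frac{\sum_k\theta_{0,ik}}{\sum_k\theta_{ik}}\,(H_{ij}-Q_{ij}).$$

Each row of $Q$ moves along a segment toward the corresponding row of $H$. Hence $\mathcal T(\theta)$ and $\theta$ are bounded, and $Q\to H$. It follows that $\mathcal T(\theta)\to\theta_0$ and $\theta\to\theta_0$. ∎

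## IV. Proof of the Main Result

The mechanism is as follows. Each context has its own effective human-to-synthetic ratio, which depends on how often generated documents visit it. Its next-token distribution in turn changes the visits to other contexts. We first describe this interaction by an idealized circuit and show that every circuit is realized by a language. We then construct a circuit for the target system. Lemmas 4–8 are in the Appendix. From now on, $a>1$.

### A. Circuits and their realization

**Definition 2.** A *circuit* is a finite directed multigraph with $m$ terminals and a source from which all nodes can be reached. Each nonterminal node is of one of two kinds.

- A *splitter* uses its outgoing edges with fixed positive probabilities.
- A *switch* has a mass $b>0$, a bias $\kappa\in(0,1)$, and a state $(u_+,u_-)\in\mathbb R^2_{>0}$. It uses its two outgoing edges, labelled $\pm$, with probabilities $q_\pm=u_\pm^a/(u_+^a+u_-^a)$.

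We require that, for all switch states and from any starting node, the resulting random walk visits each node at most twice in expectation. The *flow* through a node or edge is its expected number of visits by the walk from the source. The *output* $\bar y\in\Delta^m$ is the distribution of the terminal reached.

For a switch, put $U=u_++u_-$ and call $x=(u_+-u_-)/U$ its *imbalance*. Then:

$$q_\pm=\frac{1\pm\sigma(x)}2,\qquad\sigma(x)=\tanh(a\operatorname{artanh}x)=ax+O(x^3).$$

**Definition 3.** Fix $L\ge1$ and let $0<\rho\le1/4$. A *$\rho$-run* is a trajectory of the switch states on $[0,\infty)$ in which each switch, with current flow $s(t)$, satisfies:

$$\dot u_\pm=\tilde s\,q_\pm+b\,\frac{1\pm\kappa}2-u_\pm+\varepsilon_\pm,\qquad \tilde s\ge0,\quad|\tilde s-s|\le\rho,\quad|\varepsilon_\pm|\le\rho b.$$

We also require $b/2\le U(0)\le Lb$ and $|x(0)-x^0|\le\rho$. The *initial imbalance* $x^0$ is $\kappa$ unless stated otherwise.

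In a $\rho$-run the following equations hold, each up to an error of at most $2\rho b$:

$$\dot U=\tilde s+b-U,\qquad U\dot x=\tilde s\,(\sigma(x)-x)+b(\kappa-x).\tag{5}$$

In particular, $b/2\le U\le3+(L+2)b$.

**Lemma 1 (realization).** *Take a circuit, $0<\mu_1\le\mu_0$ and $\rho\in(0,1/4]$, and set $L=2+2/\mu_1$. There is a language with uniform $y_0$, whose answers are the terminals and whose bigrams include the switch edges, with the following properties.*

*To initial imbalances with $\omega:=\max|x^0-\kappa|/(1-\kappa)\le1/4$ there corresponds, continuously, a balanced vector $\vartheta$ with $|\vartheta-\theta_0|\le\omega\theta_0$. For each $\mu\ge\mu_1$ there is $\eta>0$ such that the $\eta$-solutions from these vectors exist for all time and stay in one compact subset of $\mathbb R^E_{>0}$. For each of them, put $u(t)=(1+\mu)\theta(t/(1+\mu))$. Then:*

1. *the switch entries of $u$ form a $\rho$-run, with initial imbalances $x^0$, of the circuit with all masses multiplied by $\mu/\mu_0$;*
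2. *the output of this run satisfies $\|y(u)-\bar y\|_1\le\rho$.*

*For fixed rational $T$, $\mu_1=1$ and rational data, the language is computable in time polynomial in $1/\rho$ and in the bit lengths of the circuit and of $\mu_0$.*

*Proof.* **Construction.** Add $\mathsf{bos}$ as a splitter with one edge to the source. Let $J$ be the number of edges and $p_*$ the least splitter probability. Give each switch edge the count $b(1\pm\kappa)/(2\mu_0)$. Give each splitter edge of probability $p$ the count $\lceil Bp^T\rceil$, where $B$ is a large integer exceeding all switch counts. Let $w_*$ be the minimum of $1/m$ and the switch counts, and put $R=\lceil\log_2(B/w_*)\rceil$.

Replace each edge of count $w$ by a path through $R$ new *relay* tokens, with successive counts $\max(2^{-r}w,w_*)$ for $r=0,\dots,R$. We identify the edge with the first bigram of this path. Join each terminal to $\mathsf{eos}$ with count $1/m$. The tokens and bigrams defined so far are called *main*. There are $n_0=O(JR)$ main tokens.

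For a main token $i\ne\mathsf{bos},\mathsf{eos}$, let $\mathrm{in}_i$ and $\mathrm{out}_i$ be its total incoming and outgoing main counts. For a large integer $M$, add the following paths, each through its own new *filler* token:

- $M$ paths $\mathsf{bos}\to\cdot\to i$, with count $\mathrm{out}_i/M$ on both bigrams;
- $M$ paths $i\to\cdot\to\mathsf{bos}$, with count $\mathrm{in}_i/M$ on both bigrams.

Inflow now equals outflow at all tokens except $\mathsf{bos}$ and $\mathsf{eos}$, and the inflow of $\mathsf{eos}$ is $1$. The resulting vector $\theta_0$ is therefore balanced, and $y_0$ is uniform. To obtain $\vartheta$, replace $\kappa$ by $x^0$ in the counts of the two bigrams of each switch, and recompute the filler counts by the same rule.

**Fillers are rarely generated.** In the variable $u$, equation (2) becomes:

$$\dot u=\mathcal T(u)+\mu\theta_0-u+\varepsilon.\tag{6}$$

For small $\eta$, this gives $u\ge\mu\theta_0/2$.

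Let $ij$ be a main bigram, let $ik$ lead to a filler, and put $\lambda=4J/M\le1$. Then $\theta_{0,ik}\le\lambda\theta_{0,ij}/2$. Indeed, at a relay we have $\mathrm{in}_i\le2\,\mathrm{out}_i$, and at an original node we have $\mathrm{in}_i\le Jw_*$. At $\mathsf{bos}$, the main count is $B$ and each filler count is at most $JB/M$.

The difference $u_{ik}-\lambda u_{ij}$ is thus initially negative. Whenever it vanishes, we have $\mathcal T_{ik}=\lambda^a\mathcal T_{ij}\le\lambda\mathcal T_{ij}$, so its drift is at most $-\mu\lambda\theta_{0,ij}/2+2\eta<0$. It therefore stays negative. From any main token, the probability of generating a filler is at most:

$$n_0M\lambda^a=n_0(4J)^aM^{1-a}.$$

**Splitters barely move.** As long as every splitter is visited at most three times in expectation, integrating (6) on a splitter edge gives:

$$|u_{ij}(t)-(\mu+e^{-t})\theta_{0,ij}|\le4.$$

Let $\bar Q$ be the transition matrix that never enters a filler, uses the exact splitter probabilities, and uses the current $q_\pm$ at the switches. In the maximum-row-sum norm, the last two estimates give:

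$$\|Q-\bar Q\|\le\rho_1:=C\Big(n_0J^aM^{1-a}+\frac{1+1/\mu_1}{Bp_*}\Big).$$

Since $n_0$ grows only logarithmically in $B$, we can choose $B$, and then $M$, so that $40n_0^2\rho_1\le\rho$.

Remove $\mathsf{eos}$ from both matrices. By Definition 2, $\|(I-\bar Q)^{-1}\|\le4n_0$. The resolvent identity then yields:

$$\|(I-Q)^{-1}-(I-\bar Q)^{-1}\|\le32n_0^2\rho_1.$$

These inverses list expected numbers of visits. Splitters are therefore visited at most $2+\rho<3$ times, so by continuity all the estimates persist. They bound $\mathcal T(u)$, and hence $u$, which proves global existence and compactness. They also give (2).

At a switch, put $\tilde s=\mathcal T_++\mathcal T_-$. Then $\mathcal T_\pm=\tilde sq_\pm$ and $|\tilde s-s|\le\rho$, so (6) gives (1) for small $\eta$. Finally, $\log B$, $R$ and $M$ are polynomially bounded. ∎

**Remark 1.** Suppose that a circuit $\mathcal C$ is placed inside a larger one, where it receives a constant flow $S\le1$. Realize the larger circuit with tolerance $S\rho$, and consider the unperturbed solution from $\theta_0$. If, in the resulting run, the masses of $\mathcal C$ are multiplied by $\lambda S$ with $|\lambda-1|\le\rho$, then its states divided by $S$ form a $\rho$-run of $\mathcal C$. The change of mass is absorbed by $\varepsilon_\pm$.

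### B. A circuit for any system

By (5), a switch with small bias is near a pitchfork bifurcation when its flow is $b/(a-1)$. We show that weakly coupled switches at this flow obey a Lotka-Volterra equation with immigration:

$$\dot X_i=\iota_i+X_i\big(r_i+(AX)_i\big),\qquad\iota_i>0,\quad i=1,\dots,N.\tag{7}$$

The matrix $A$ can have arbitrary signs.

Fix $\gamma\in(0,1/4)$, and take numbers $S_i\ge\gamma/(2N)$ with $\sum_iS_i\le1-\gamma/2$. For small $h>0$, the *core* consists of the following nodes.

- Switch $i$ has mass $(a-1)S_i$ and bias $h^5\iota_i$.
- The source leads to switch $i$ with probability $S_i\big(1+h^3r_i-\frac ha\sum_j|A_{ij}|\big)$, and otherwise to a *drain*.
- Edge $\pm$ of switch $j$ leads to a splitter. This splitter leads to switch $i$ with probability $\frac{hS_i}{aS_j}(|A_{ij}|\pm A_{ij})$, to an *outlet* $j^\pm$ with probability $1-\gamma$, and otherwise to the drain.

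Edges of probability zero are omitted. Nothing returns to the core from the drain or the outlets.

**Lemma 2 (core).** *Fix a bound $R$ on $\iota_i$, $|r_i|$ and $\sum_j|A_{ij}|$. If $hN$ is small enough, the core is well defined and satisfies the visit bound of Definition 2. In an $h^8$-run, put $X_i=x_i/h^2$. As long as $\|X\|\le R$, we have $s_i=S_i(1+O(h^3))$ and:*

$$\dot X_i=(1-T)h^3\Big[\iota_i+X_i\big(r_i+(AX)_i\big)+O(h+e^{-t})\Big].$$

*The constants depend only on $T,L,R,\gamma$.*

*Proof.* The probability of moving from a switch to a further core switch is $O(hN)\le\gamma/2$. This proves the first claim. Writing $s_i=S_i(1+\xi_i)$, conservation of flow reads:

$$\xi_i=h^3r_i+\frac ha\sum_j\Big(|A_{ij}|\xi_j+A_{ij}\sigma(x_j)(1+\xi_j)\Big).$$

Hence $\|\xi\|\le Ch^3+Ch\|\xi\|$, so $\|\xi\|=O(h^3)$. Substituting back gives $\xi_i=h^3(r_i+(AX)_i)+O(h^4)$.

Since $b_i=(a-1)S_i$ and $h^8\le h^6S_i$, the leading linear terms in (5) cancel:

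$$U_i\dot x_i=b_i\big[\kappa_i+\xi_ix_i+O(h^6)\big]=b_ih^5\big[\iota_i+X_i(r_i+(AX)_i)+O(h)\big].$$

The first equation of (5) gives $U_i=aS_i(1+O(h^3+e^{-t}))$. As $U_i\ge b_i/2$, it follows that $b_i/U_i=1-T+O(h^3+e^{-t})$. ∎

The signals in the core have size $h^2$ and vary on the time scale $h^{-3}$. The next proof amplifies them in time $O(\log^2(1/h))$, which is negligible on that scale.

Call a family of target systems *local* if two conditions hold. First, $g$ and each component of $v$ are functions from a fixed finite list, applied to a bounded number of coordinates. Second, the entries of $z^\circ$ come from a fixed finite set.

**Lemma 3 (universal circuit).** *Under Assumption 1, fix $L$ and $\delta>0$. For every sufficiently small $h$ there are a circuit, constants $t_0,c>0$, and initial imbalances $x^0(\zeta)=\kappa+O(h^2)$, continuous in $\zeta\in Z$ and equal to $\kappa$ at $z^\circ$, with the following property. In every $h^8$-run from $x^0(\zeta)$, the vector with entries $z_i(t)=h^{-2}x_i(t_0+ct)-1$, $i\le d$, stays in $[0,1]^d$, satisfies (3), and obeys:*

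$$\|\bar y(t_0+ct)-g(z(t))\|_1\le\delta.$$

*For a local family and rational $T$, one can take $1/h=O(d)$, and the circuit has rational data computable in polynomial time.*

*Proof.* **Output stage.** After mixing $g$ with a small multiple of the uniform distribution, we may assume that its entries are bounded away from zero. Lemma 6 provides a subcircuit with $m$ pipes, the *spreader*, and a continuous map $\Xi$. Inflows within some $\delta_1>0$ of $\Xi(g(z))$ produce outflows as close to $g(z)$ as we require. Connect these outflows to the terminals, and define:

$$\varphi_i(z)=\tfrac12+m\Big(\Xi_i(g(z))-\tfrac1m\Big)\in[0,1].$$

Note that $\sum_i\varphi_i=m/2$. Fix an integer $K$ and a number $\gamma$ such that $1/K$ and $\gamma$ are small compared with $\delta_1$.

**Auxiliary coordinates.** For $i\le m$ and $k\le K$, put:

$$\phi_{ik}(z)=\tfrac12+\tfrac14\big(\varphi_i(z)-k/K\big)\in[\tfrac14,\tfrac34].$$

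Append to $z$ a coordinate $z_{ik}$, with equation $\dot z_{ik}=\Lambda(\phi_{ik}(z)-z_{ik})$ and initial value $\phi_{ik}(\zeta)$. The extended field is inward. The functions $\phi_{ik}$ are uniformly continuous, and the speed of $z$ is bounded independently of $\Lambda$. By variation of constants, we can fix a large $\Lambda$ and a small $\nu<\delta/2$ such that every solution with initial error and disturbance at most $\nu$ satisfies:

$$|z_{ik}-\phi_{ik}(z)|\le1/(16K).\tag{8}$$

**Core.** Apply Lemma 7 to the extended field with accuracy $\nu$. It yields a system (7) and initial states $X^\zeta$. Build its core with $S_j=(1-\gamma)/(mK)$ for the $mK$ switches that represent the $z_{ik}$, and $S_j=\gamma/(2N)$ for the others. Give the core switches the initial imbalances $\kappa_j+h^2X_j^\zeta$.

By Lemma 2, $X$ moves by $O(h^3\log(1/h))$ up to time $\log(1/h)$. Afterwards, in time units of length $c=1/((1-T)h^3)$, it solves (7) with a disturbance $O(h)$. For small $h$, Lemma 7 keeps $X$ strictly inside the region where Lemma 2 applies. Both lemmas therefore hold for all time. After the start-up period of Lemma 7, we obtain (3) with accuracy $\nu$, and also (8).

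**Amplification.** Attach a two-pipe comparator (Lemma 5) to the switch representing $z_{ik}$, and call its pipes *yes* and *no*. Outlet $+$ enters the yes pipe with probability $1/(1+\frac32ah^2)$, and otherwise the no pipe. Outlet $-$ enters the no pipe. With $S=(1-\gamma)^2/(mK)$, the total inflow is $S+O(h^3)$, and the yes inflow is:

$$\frac S2\Big(1+ah^2\big(z_{ik}-\tfrac12\big)\Big)+O(h^3).\tag{9}$$

Give the comparator mass $(a-1)\gamma S$ and depth $\lceil C\log(1/h)\rceil$, with $C$ large. Send its yes outflow to pipe $i$ of the spreader. Distribute all no outflows, the drain, and all other outlets uniformly among the $m$ pipes.

The comparators and the spreader settle within a window of length $O(\log^2(1/h))$. Over such a window, the extended state moves by $O(h^3\log^2(1/h))$. Let $z$ be the state at the end of a window that follows the start-up period.

If $\varphi_i(z)\ge(k+1)/K$, then (8) gives $z_{ik}\ge\frac12+\frac1{8K}$ throughout the window. By (9), the yes pipe has a lead of order $h^2$, while the errors are $O(h^3)$. Lemma 5(1) gives a yes outflow of at least $(1-\gamma)S$. Symmetrically, if $\varphi_i(z)\le(k-1)/K$, the no outflow is at least $(1-\gamma)S$. For each $i$, at most two values of $k$ fall in neither case.

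Thus, once the comparators have settled, pipe $i$ of the spreader receives:

$$\frac{\varphi_i(z)}m+\frac1m\Big(1-\sum_j\frac{\varphi_j(z)}m\Big)+O(\gamma+1/K)=\Xi_i(g(z))+O(\gamma+1/K),$$

with an absolute constant in the error. Lemma 6 gives the output estimate. We take $t_0$ to be the end of the first such window.

For a local family, Lemma 7 gives $N=O(d)$, and all other constants above are independent of $d$. The only condition involving $d$ is that $hN$ be small. All circuit parameters can be chosen rational. ∎

### C. Proof of Theorem 1 and its corollaries

*Proof of Theorem 1.* Choose $\delta'\le\delta$ with $\frac\pi2\sqrt{2\delta'}\le\delta$. Apply Lemma 3 with accuracy $\delta'$ and $L=2+2/\mu$. Realize the resulting circuit by Lemma 1, with $\mu_0=\mu_1=\mu$ and $\rho=h^8\le\delta'$. Imbalances are continuous functions of $\theta$, which defines $\Pi$. All biases are at most $1/2$, so $\vartheta(\zeta)$ differs from $\theta_0$ by a relative amount $O(h^2)\le\delta$. After dividing $t_0$ and $c$ by $1+\mu$, we obtain (3), and (4) follows from (1). ∎

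*Proof of Corollary 1.* We use the standard interpolation argument of stochastic approximation [19]. Let $f$ be the unperturbed field in (2). Then:

$$\Theta(k+1)=\Theta(k)+\frac{\alpha}{\ell_{k+1}}\big(f(\Theta(k))+\xi_{k+1}\big),$$

where the $\xi_k$ are martingale differences. Let $\mathcal K$ be the compact set of Theorem 1. Stop the process when it leaves a compact neighborhood of $\mathcal K$ in $\mathbb R^E_{>0}$. On that neighborhood, document lengths have uniformly geometric tails. The stopped martingale $M_k=\sum_{j\le k}\alpha\xi_j/\ell_j$ therefore has second moment $O(\sum_j\ell_j^{-2})=O(1/\ell_0)$.

Fix $\eta'>0$. By the Doob and Chebyshev inequalities, with probability $1-O(1/\ell_0)$ we have $\sup_k\|M_k\|\le\eta'$ and $\|\Theta(0)-\theta_0\|\le\eta'$. On this event, the linear interpolation of $\Theta(k)-M_k$ solves (2) up to the stopping step, with a disturbance $O(\eta'+1/\ell_0)$. For small $\eta'$ and large $\ell_0$, it is an $\eta$-solution and so remains in $\mathcal K$. The process is then never stopped. Small values of $\ell_0$ are covered by enlarging $C$. ∎

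*Proof of Corollary 2.* For (1), apply Theorem 1 to the planar clock of Lemma 8. Take $g$ uniform near one point of its circle and equal to $\mathbf e_1$ near the opposite point.

For (2), let $F$ equal $0.9$ on $[0.4,0.6]$ and $0.1$ outside $(0.2,0.8)$, and interpolate linearly. Apply Theorem 1, with sufficiently small error, to the field of Lemma 8 for this $F$. Take $g$ uniform for $p\le0.45$ and equal to $\mathbf e_1$ for $p\ge0.55$. Let the $p$-coordinate of $\zeta$ range over $[0.1,0.9]$, with its other coordinates fixed.

For unperturbed solutions, each $p(\tau_j)$ is continuous in this parameter, because the clock angle is strictly increasing. Suppose that the range of $p(\tau_j)$ on some closed parameter interval contains $[0.2,0.8]$, as it does for $j=0$. Choose a closed subinterval on which this range is exactly $[0.2,0.4]$ if the $j$-th label is "healthy", and exactly $[0.6,0.8]$ otherwise. The map $F$ sends both intervals onto $[0.1,0.9]$. Hence the range of $p(\tau_{j+1})$ on the subinterval again contains $[0.2,0.8]$.

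Any point in the intersection of these nested intervals realizes the sequence, with $r_j=t_0+c\tau_j$. The spacing and duration of the labels follow from Lemma 8.

For (3), take the circuit behind (1), with $L=2+2/\mu_1$, and let $\rho$ be its tolerance. Choose $\mu^{(1)},\dots,\mu^{(K)}$ such that each $\mu\in[\mu_1,\mu_2]$ satisfies $|\mu/\mu^{(j)}-1|\le\rho$ for some $j$. Feed $K$ copies of the circuit, with common terminals, from a uniform splitter. Multiply the masses of copy $j$ by $\mu_1/(K\mu^{(j)})$, and apply Lemma 1 with $\mu_0=\mu_1$ and tolerance $\rho/K$.

By Remark 1, at each ratio in the interval some copy performs a $\rho$-run. Its clock is a continuous function of $\theta$ and turns forever. Since $\theta$ stays in a compact subset of $\mathbb R^E_{>0}$, it cannot converge. ∎

### D. Proof of Theorem 2

We combine a circuit that computes when $\mu$ is close to $\mu_0$ with guards that prevent collapse at all other ratios. Put $\lambda=\mu/\mu_0$. By Lemma 1, changing the ratio multiplies every mass by $\lambda$. Fix $L=4$ and a small rational $\gamma>0$ with $\frac\pi2\sqrt{15\gamma}\le\delta$.

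**The machine.** By padding a PSPACE-complete problem, we obtain a fixed deterministic Turing machine that uses only the cells of its input and has a PSPACE-complete acceptance problem. We may assume that it accepts by entering a permanent state at the first cell.

Encode each cell, including any head state, by a fixed number of bits. One bit of the first cell, the *flag*, records acceptance. Each bit of the next configuration is a Boolean function of the bits of at most three adjacent cells.

Represent bits by the values $0.2$ and $0.8$. Let $\mathrm{rd}$ be the piecewise linear function equal to $0$ below $0.3$ and to $1$ above $0.7$. Define $F_i(p)=0.2+0.6\,f_i(\mathrm{rd}(p))$, where $f_i$ is the multilinear extension of the $i$-th Boolean function. The Lipschitz constant of $F$ does not depend on the input length.

Use the field of Lemma 8, started at the input configuration, with output $g=(\mathrm{rd}(p_{\rm flag}),1-\mathrm{rd}(p_{\rm flag}))$. By induction, $p(\tau_j)$ is within $0.01$ of the $j$-th configuration. By the last assertion of Lemma 8, $g$ equals the verdict at all large times.

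This family is local. Lemma 3 therefore gives, in polynomial time, a circuit $\mathcal M$ with exits *yes* and *no*, and an inverse-polynomial tolerance $\omega\le\delta$. In every $\omega$-run, all but $1/20$ of the flow eventually takes the correct exit.

**Layout.** The source feeds three lanes: a *low guard* with flow $1-2\gamma$, a *high guard* with flow $\gamma$, and $\mathcal M$ with flow $\gamma$ and masses multiplied by $\gamma$. Each lane has exits yes and no. We say that a lane *votes* for an exit if, at all large times, the flow through its other exit is at most $\gamma/20$.

The lanes feed a final comparator. Flow from a yes exit enters its yes pipe with probability $1/(2-\gamma)$, and all remaining flow enters its no pipe. If all lanes vote yes, the yes pipe receives at least $\frac12+\frac\gamma6$. If any lane votes no, the no pipe receives at least $\frac12+\frac\gamma6$.

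The yes outflow of this comparator passes through a *filter* to terminal $1$. Everything else is distributed uniformly among the $m$ terminals.

**The filter.** This is a chain of $k$ switches with bias $1/2$ and mass $b$. Flow passes the filter only if it takes every $+$ edge. In the notation of Lemma 4, put $\bar q=(1+q_*(0))/2<1$. Choose successively $k$, $b$ and $\lambda_+\ge2$ so that:

$$\bar q^{\,k}\le\gamma,\qquad q_*\Big(\frac1{2b}\Big)>1-\frac\gamma k,\qquad q_*\Big(\frac2{\lambda_+b}\Big)<\bar q.$$

For small $\rho$, Lemma 4(3) has two consequences at large times. If $\lambda\ge\lambda_+$, at most $\gamma$ passes the filter. If $\lambda=1$ and the inflow is at least $1-\gamma$, at least $1-2\gamma$ passes.

**The guards.** A guard with flow $S$ begins with a switch of mass $S/\nu_0$ and bias $\kappa$. The constants $\kappa$ and $\nu_0$ are so small that $q_*(2\nu_0)<(1+\gamma)/2$. By Lemma 4, at large times $q_+$ is within $O(\rho)$ of:

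$$q(\lambda):=q_*(\nu_0/\lambda),$$

with a constant independent of $\lambda$. Moreover, $q'<0$, and $q(\lambda)\to1$ as $\lambda\to0$.

The $+$ edge enters the first pipe of a comparator with probability $p$, and all remaining flow enters the second pipe. The first pipe thus receives the fraction $pq(\lambda)+O(\rho)$.

- In the low guard, the first pipe is no, and $p=1/(2q(1-\omega/2))$.
- In the high guard, the first pipe is yes, and $p=1/(2q(1+\omega/2))$.

We round these probabilities to precision $\omega^2$, which bisection achieves in polynomial time.

At $\lambda=1$, the yes pipe leads in both guards by at least a constant multiple of $\omega$. The no pipe has such a lead in the low guard whenever $\lambda\le1-\omega$, and in the high guard whenever $\lambda\ge1+\omega$. Since $p\ge1/(1+\gamma)$, there is also a constant $\lambda_-\in(0,1/2)$ such that, for $\lambda\le\lambda_-$, the no pipe of the low guard receives at least a fraction $1-3\gamma$ of its lane.

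**Parameters.** Give each of these three comparators the mass $(a-1)\gamma S/(20\lambda_+)$, where $S$ is its total inflow. Then Lemma 5 applies, with $\gamma/20$ in place of $\gamma$, for every $\lambda\le\lambda_+$. By compactness, its gain $c_b$ is bounded below for $\lambda\in[\lambda_-,\lambda_+]$.

Take the depth $D=\lceil C\log(1/\omega)\rceil$ with $C$ large, and let $\rho$ be a sufficiently small constant multiple of $\omega/D$. Realize the whole circuit by Lemma 1, with this $\rho$, with $\mu_1=1$, and with $\mu_0=2^{\ell}$, where $\ell$ is the input length. This takes polynomial time, so $\mu_0>2^{n^c}$ for some fixed $c>0$.

**Verification.** Fix $\mu\ge1$, and consider large times.

- If $\lambda\ge\lambda_+$, at most $\gamma$ passes the filter.
- If $\lambda\le\lambda_-$, Lemma 5(2) shows that at least a fraction $1-4\gamma$ of the low guard's flow takes its no exit. The final no pipe receives at least $1-6\gamma$ and, again by Lemma 5(2), delivers at least $1-7\gamma$.
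- If $\lambda\in[\lambda_-,\lambda_+]$ and $|\lambda-1|\ge\omega$, one guard votes no by Lemma 5(1). By the same lemma, at most $\gamma$ reaches the filter.
- If $|\lambda-1|\le\omega$, the lane $\mathcal M$ votes correctly by Remark 1. If the machine rejects, at most $\gamma$ reaches the filter. If it accepts and $\lambda=1$, all lanes vote yes, and at least $1-2\gamma$ passes the filter.

When at most $7\gamma$ passes the filter, $\|y-y_0\|_1\le15\gamma$. When at least $1-2\gamma$ passes, $\|y-\mathbf e_1\|_1\le5\gamma$. By (1), rejection gives case (a) and acceptance gives case (b). These cases have $\mu^*=1$ and $\mu^*\ge\mu_0$, respectively. ∎

## V. Conclusion

Without memory, training on a mixture of human and tempered synthetic data is a Fisher-Rao gradient flow. With one token of memory and any temperature below one, the same procedure can follow arbitrary dynamics at every human data ratio. Its safe ratios need not form an interval, and their threshold is intractable even to approximate.

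These are worst-case results. The languages are engineered, the tolerated training error is small, and the time in (2) grows only logarithmically with the size of the corpus. We do not claim that natural text behaves in this way. The results show that a sharp and usable guarantee for next-token models must rely on structure in the human distribution beyond correct specification. Whether universality also holds for $T>1$ remains open.

## References

[1] I. Shumailov et al., "AI models collapse when trained on recursively generated data," *Nature*, vol. 631, pp. 755–759, 2024.

[2] S. Alemohammad et al., "Self-consuming generative models go MAD," *ICLR*, 2024.

[3] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel, "On the stability of iterative retraining of generative models on their own data," *ICLR*, 2024.

[4] M. Gerstgrasser et al., "Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data," arXiv:2404.01413, 2024.

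[5] M. Marchi, S. Soatto, P. Chaudhari, and P. Tabuada, "Heat death of generative models in closed-loop learning," arXiv:2404.02325, 2024.

[6] B. Gharesifard and P. Tabuada, "Preventing model collapse when training LLMs with synthetic data," 2025.

[7] M. Marchi, J. P. Silvestre, B. Gharesifard, and P. Tabuada, "Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data," arXiv:2609.18878, 2026.

[8] M. E. A. Seddik et al., "How bad is training on synthetic data? A statistical analysis of language model collapse," arXiv:2404.05090, 2024.

[9] S. Riis, "Drift and selection in LLM text ecosystems," arXiv:2604.08554, 2026.

[10] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, pp. 5–7, 1976.

[11] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," arXiv:2103.03405, 2021.

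[12] L. Brenig and A. Goriely, "Universal canonical forms for time-continuous dynamical systems," *Phys. Rev. A*, vol. 40, 1989.

[13] G. Piliouras and F.-Y. Yu, "Multi-agent performative prediction: From global stability and optimality to chaos," arXiv:2201.10483, 2022.

[14] T. D. Jones, "Chaos and bifurcations in continuous language-model feedback," arXiv:2610.31692, 2026.

[15] F. C. Hoppensteadt and E. M. Izhikevich, *Weakly Connected Neural Networks*. Springer, 1997.

[16] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.

[17] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, pp. 67–100, 1995.

[18] M. Benaïm, I. Benjamini, J. Chen, and Y. Lima, "A generalized Pólya's urn with graph based interactions," *Random Structures & Algorithms*, vol. 46, pp. 614–634, 2015.

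[19] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, pp. 1–68, 1999.

## Appendix: Auxiliary Lemmas

**Lemma 4 (one switch).** *For $\nu\ge0$, the function $\Phi(x)=\nu(\sigma(x)-x)+\kappa-x$ has a unique zero $x_*(\nu)$ in $(0,1)$. Put:*

$$q_*(\nu)=\frac{1+\sigma(x_*(\nu))}2,\qquad\psi(s)=s\big(1-q_*(s/b)\big).$$

1. *The function $q_*$ is smooth, with $q_*'>0$ and $\nu q_*'(\nu)\le a/\kappa$. It increases from $(1+\sigma(\kappa))/2$ to $1$.*
2. *We have $\psi'(s)<0$ for $s\ge b/(a-1)$.*
3. *Consider a $\rho$-run with $\rho<\kappa/4$ and $x^0=\kappa$. There is $C$, depending only on $a$ and $\kappa$, such that the following holds with $t_*=C(L+1/b)\log(1/\rho)$. If $\tilde s\ge s_1\ge0$ on $[t-t_*,t]$, then $q_+(t)\ge q_*(s_1/b)-C\rho$. If $\tilde s\le s_1$ there, then $q_+(t)\le q_*(s_1/b)+C\rho$.*

*Proof.* On $(0,1)$ we have $\sigma>x$, $\sigma'=a(1-\sigma^2)/(1-x^2)$, and $(\log\sigma')'=2(x-a\sigma)/(1-x^2)<0$. Thus $\sigma$ is concave and $\sigma(x)/x$ decreases, so:

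$$(\Phi(x)/x)'\le-\kappa/x^2.\tag{10}$$

Since $\Phi(\kappa)\ge0>\Phi(1)$, there is a unique zero. It lies in $[\kappa,1)$ and satisfies $-\Phi'(x_*)=\nu+1-\nu\sigma'\ge\kappa$. Implicit differentiation gives:

$$x_*'=\frac{\sigma-x_*}{\nu+1-\nu\sigma'}>0.$$

Together with $\nu(\sigma-x_*)=x_*-\kappa\le1$ and $\sigma'\le a$, this proves (1).

For (2), put $\nu=s/b$ and evaluate at $x_*$. Substituting the formulas for $x_*'$ and $\sigma'$ yields:

$$2\psi'(s)=1-\sigma-\nu\sigma'x_*'=\frac{1-\sigma}{\nu+1-\nu\sigma'}\Big(\nu+1-a\nu\,\frac{1+\sigma}{1+x_*}\Big).$$

This is negative when $(a-1)\nu\ge1$.

For (3), equation (5) keeps $x\ge\kappa/2$, and its right-hand side is increasing in $\tilde s$. Take $\nu=s_1/b$. By (10), $\Phi(x)\ge\kappa^2(x_*-x)/2$ for $x\le x_*$. Hence, while $\tilde s\ge s_1$ and $x_*-x\ge8\rho/\kappa^2$:

$$\dot x\ge\frac{b\kappa^2}{4U}(x_*-x).$$

The bound $U\le3+(L+2)b$ gives the first assertion. The second is symmetric. ∎

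A *comparator* of depth $D$ and mass $b$ consists of two parallel pipes with $D$ stages. At each stage, each pipe contains a switch of mass $b$ and bias $1/2$. Its $+$ edge continues in the same pipe, and its $-$ edge crosses to the other pipe.

**Lemma 5 (comparator).** *Fix $S\in(0,1]$ and $\gamma\in(0,1/4)$. There is $C$, depending only on $a,S,\gamma$, with the following property. Let $b\le(a-1)\gamma S$ and $c_b=\min_{[\gamma S,S]}|\psi'|>0$. Suppose that, on a time interval of a $\rho$-run, the total inflow is within $\rho'\ge\rho$ of $S$, and one pipe receives at least $S/2+w$, where $0<w\le(\frac12-\gamma)S$. After a delay $Dt_*$, the outflow of that pipe is at least:*

1. *$\min\{S/2+(1+c_b)^Dw,\ (1-\gamma)S\}$, provided that $C\rho'\le c_bw$;*
2. *$S/2+w-CD\rho'$, provided that $CD\rho'<w$.*

*Proof.* Consider one stage. The leading switch has $\tilde s\ge S/2+w-\rho'$, and the other has $\tilde s\le S/2-w+2\rho'$. Put $l_\pm=1-q_*((S/2\pm w)/b)\le1/2$.

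By Lemma 4(1), $|\frac d{ds}q_*(s/b)|\le2a/s$, uniformly in $b$. By Lemma 4(3), after time $t_*$ the leading switch crosses with probability at most $l_++C\rho'$, and the other crosses with probability at least $l_--C\rho'$. If the leading inflow is $s$, the outflow of its pipe is therefore at least:

$$s(1-l_+)+(S-s)l_--C\rho'.$$

This expression increases with $s$, so it is at least:

$$S/2+w+\psi(S/2-w)-\psi(S/2+w)-C\rho'\ \ge\ S/2+(1+2c_b)w-C\rho'.$$

The total flow is the same at every stage. Iterating, and capping $w$ at $(\frac12-\gamma)S$, proves both claims. ∎

**Lemma 6 (spreader).** *Fix $\gamma_0\in(0,1/m)$, and let $\mathcal P=\{p\in\Delta^m:\min_ip_i\ge\gamma_0\}$. There are an acyclic subcircuit with $m$ pipes and a continuous map $\Xi:\mathcal P\to\Delta^m$, satisfying $|\Xi_i-1/m|\le1/(2m)$, with the following property. For each $\delta>0$ there is $\delta_1>0$ such that, in any $\rho$-run with $\rho\le\delta_1$, inflows that stay within $\delta_1$ of $\Xi(p)$ for a time $C\log(1/\rho)$ produce outflows within $\delta$ of $p$ in the $1$-norm.*

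*Proof.* In one stage, each pipe has a switch of mass $(a-1)\gamma_0$ and bias $1/2$. Its $+$ edge continues in the same pipe, and its $-$ edge is distributed uniformly among all pipes of the next stage. With $f(s)=s-\psi(s)$, the steady-state map of the stage is:

$$G_i(s)=f(s_i)+\frac1m\sum_j\psi(s_j).$$

By Lemma 4(2), $f'\ge1+c$ on $[\gamma_0,1]$ for some $c>0$. Extend $f$ from this interval to a function $\tilde f$ on $\mathbb R$ with the same lower bound on its slope.

For $p\in\mathcal P$, there is a unique $s$ with $\sum_is_i=1$ such that $\tilde f(s_i)-p_i$ does not depend on $i$, and this $s$ is continuous in $p$. If $p_j$ is the least entry of $p$, then:

$$0\le s_i-s_j\le\frac{p_i-p_j}{1+c}.$$

Summing over $i$ gives $s_j\ge p_j$. Thus $s\in\mathcal P$, and $G(s)=p$ because $G$ preserves sums.

We have constructed a continuous right inverse of $G$ on $\mathcal P$ that shrinks the gap between the largest and least entries by the factor $1+c$. Let $\Xi$ be a sufficiently high iterate of it, and use that many stages. The statement about runs follows by applying Lemma 4(3) to each stage in turn and using the uniform continuity of $q_*$ on bounded intervals. ∎

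**Lemma 7 (Lotka-Volterra simulation).** *Let $v$ be continuous and inward on $[0,1]^d$, let $z^\circ\in Z$, and let $\nu>0$. There are a system (7) with rational coefficients and constants $R,t_1,\nu'>0$ with the following property. For $\zeta\in Z$, put $X^\zeta=(\zeta-z^\circ,0,\dots,0)$. Every solution that starts within $\nu'$ of $X^\zeta$ and has an additive disturbance of at most $\nu'$ satisfies $\|X\|<R$. Moreover, $z=(X_1-1,\dots,X_d-1)$ satisfies $\|z(t_1)-\zeta\|\le\nu$ and, for $t\ge t_1$:*

$$z(t)\in[0,1]^d,\qquad\|\dot z-v(z)\|\le\nu.$$

*For a local family, $N=O(d)$ and each row of $A$ has boundedly many nonzero entries. The coefficients then come from a fixed finite set, and $R,t_1,\nu'$ do not depend on $d$.*

*Proof.* Introduce a timer $X_0$, and let $\mathcal B=[-3,3]^{d+1}$ be a box for $(X_0,\dots,X_d)$. For a small $\nu_0>0$, let $\chi$ increase continuously from $0$ on $(-\infty,1]$ to $1$ on $[1+\nu_0,\infty)$. Let $\bar z$ be $z$ clipped to the unit cube, and define:

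$$\iota_0=1,\quad\Gamma_0=-\frac{\chi(X_0)}2,\qquad\iota_i=1+z_i^\circ,\quad\Gamma_i=\chi(X_0)\,\frac{v_i(\bar z)-\iota_i}{1+\bar z_i}.$$

We will approximate the system $\dot X_i=\iota_i+X_i\Gamma_i$.

By [16], if $\varrho:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then linear combinations of the functions $\varrho\circ l$, with $l$ affine, are uniformly dense in the continuous functions on any compact set. Take $\varrho(l)=(l+\sqrt{l^2+4})/2$. Choose affine functions $l_k$ and coefficients $A_{ik}$ such that $|\Gamma_i-\sum_kA_{ik}\varrho(l_k)|\le\nu_0$ on $\mathcal B$. For large $\Lambda$, consider:

$$\dot X_i=\iota_i+X_i\sum_kA_{ik}W_k,\qquad\dot W_k=\Lambda\big(1+W_k(l_k(X)-W_k)\big).$$

This has the form (7), with $X_0$ and the $W_k$ listed after $X_1,\dots,X_d$. Writing $\varrho_k=\varrho(l_k(X))$, the second field factors as:

$$-\Lambda(W_k-\varrho_k)(W_k+1/\varrho_k).$$

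On $\mathcal B$ we have $1/C_1\le\varrho_k\le C_1$ for some $C_1$. For small $\nu'$, and while $(X_0,\dots,X_d)\in\mathcal B$, the factorization keeps $W_k$ in $[-1/(2C_1),C_1+1]$. Hence $\dot\varrho_k$ is bounded independently of $\Lambda$, and:

$$|W_k-\varrho_k|\le C_2\big(e^{-\Lambda t/(2C_1)}+1/\Lambda\big).$$

For large $\Lambda$ and small $\nu'$, we thus have $\dot X_i=\iota_i+X_i\Gamma_i+e_i$, where $\int_0^{1/2}|e_i|\le5\nu_0$ and $|e_i|\le5\nu_0$ for $t\ge1/2$.

Until the timer reaches $1$, all the $\Gamma_i$ vanish, so:

$$X_0=t+O(\nu_0),\qquad X_i=\zeta_i-z_i^\circ+(1+z_i^\circ)t+O(\nu_0).$$

Afterwards, $\dot X_0\ge1/5$ while $X_0\le3/2$, and $\dot X_0<0$ at $X_0=5/2$. The other speeds are bounded in terms of $\max\|v\|$ alone. Consequently, at a fixed time $t_1=1+C\nu_0$ we have $z(t_1)=\zeta+O(\nu_0)$, and $\chi(X_0)=1$ from then on.

Inside the cube, we now have $\|\dot z-v(z)\|\le5\nu_0$. For small $\nu_0$, inwardness prevents $z$ from leaving the cube. The solution therefore never leaves $\mathcal B$, and all estimates hold for all time. Rounding the coefficients to rationals adds only a small disturbance, which we absorb by halving $\nu'$.

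For a local family, only finitely many functions $\Gamma_i$ occur, up to relabelling of their boundedly many arguments. We approximate each of them once, and give each coordinate its own copy of the variables $W_k$. All estimates above are coordinatewise, which proves the last claim. ∎

The *planar clock* is a fixed smooth inward field on $[0,1]^2$ with an exponentially attracting circle of radius $1/4$ about the center. Near this circle, the angle, measured in turns, grows at unit speed. Under a small disturbance of size $\delta$, a solution starting near the circle stays near it, and its angle grows at speed $1+O(\delta)$.

**Lemma 8 (iterating a map).** *Let $F:[0,1]^k\to[0.1,0.9]^k$ be Lipschitz. There is an inward field in the variables $(w,p,\hat p)\in[0,1]^{2+2k}$, with $w$ the planar clock, that has the following property. Start with $w$ on the circle at angle zero, $p\in[0.1,0.9]^k$, and $\hat p_i=1/2$. Allow an initial error and a disturbance of size $\delta$. Put $\tau_0=0$, and let $\tau_j$ be the time at which the angle reaches $j$. If $\delta$ is small, then $\tau_{j+1}-\tau_j=1+O(\delta)$ and:*

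$$\|p(\tau_{j+1})-F(p(\tau_j))\|\le0.01.$$

*On $[\tau_j,\tau_j+1/2]$, the vector $p$ moves by at most $0.01$. On $[\tau_j,\tau_{j+1}]$, each $p_i$ stays within $0.01$ of the segment from $p_i(\tau_j)$ to $F_i(p(\tau_j))$. All constants depend only on the Lipschitz constant of $F$.*

*Proof.* We use the two-phase construction of [17]. Choose continuous functions $\chi_1,\chi_2\ge0$ of $w$ that, near the circle, depend only on the angle. Let them be supported there in the angular intervals $(0.1,0.4)$ and $(0.6,0.9)$, respectively, each with integral one. Set:

$$\dot{\hat p}=\Lambda\chi_1(w)\big(F(p)-\hat p\big),\qquad\dot p=\Lambda\chi_2(w)(\hat p-p).$$

To make the field inward, add to each of these equations a fixed function of its own coordinate that vanishes on $[0.05,0.95]$, is positive at $0$, and is negative at $1$.

Up to angle $0.6$ of a turn, $p$ moves by $O(\delta)$. By variation of constants, $\hat p$ then lies within $O(\delta+e^{-\Lambda/2})$ of $F(p(\tau_j))$. During the rest of the turn, $\hat p$ moves by $O(\delta)$, and $p$ relaxes toward it with a final error of the same order. Throughout, each coordinate is, up to such errors, a convex combination of its initial value and its target.

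Take $\Lambda$ large and $\delta$ small. By induction on $j$, all entries of $p$ and $\hat p$ remain in $[0.05,0.95]$, so the added terms never act, and the claims follow. ∎
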